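\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,tcolorbox}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathcal E}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\prox}{prox}
\allowdisplaybreaks

\begin{document}
\title{On the Best Step Sizes for Underdamped FISTA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With momentum $(k-1)/(k+r)$, $-1\le r\le2$, and a constant step size, FISTA is known to reduce the objective error at the rate $k^{-2(r+1)/3}$ and the minimal squared proximal gradient norm at the rate $k^{-(2r+5)/3}$. We determine how far these rates can be improved by arbitrary step sizes $s_k\in(0,1/L]$, in the worst case over composite convex problems of unrestricted dimension. For a known horizon $N$, the best possible objective error has order $N^{-2/3}$ if $-1\le r<0$, order $(N\log N)^{-2/3}$ if $r=0$, and order $N^{-2(r+1)/3}$ if $0<r\le2$. The best minimal squared gradient norm is smaller by a factor $N$, up to logarithms. Thus the two exponents can be improved exactly when $r<0$. A schedule that does not depend on $N$ improves neither. The lower bounds come from a trajectory on a cone along which a weighted angular momentum increases for every choice of step sizes. They use a nonsmooth objective, while the upper bounds also apply to Nesterov's method on smooth problems.
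\end{abstract}

\section{Introduction}

Many problems in statistics and imaging take the composite form
\[
\min_{x\in\mathbb R^d}\ \Phi(x):=f(x)+g(x),
\]
where $f$ is convex with an $L$-Lipschitz gradient and $g$ is convex and continuous. A standard method is FISTA~\cite{bt}, which for $g=0$ is Nesterov's accelerated gradient method (\texttt{NAG})~\cite{nes}. If the step size is allowed to vary, it reads
\begin{equation}\label{fista}
\left\{\begin{aligned}
x_{k+1}&=y_k-s_kG_{s_k}(y_k),\\
y_{k+1}&=x_{k+1}+\beta_{k+1}(x_{k+1}-x_k),
\end{aligned}\right.
\qquad \beta_k=\frac{k-1}{k+r},
\end{equation}
with $y_0=x_0$. The proximal gradient $G_s$ is defined in Section~\ref{sec:not}. We take $\beta_1=0$ also when $r=-1$. The parameter $r$ sets the friction $(r+1)/t$ in the differential equation that models the method~\cite{sbc}, and the classical choice is $r=2$.

\subsection{Motivation}

\subsubsection{The underdamped case: $r\in(-1,2)$}

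For a constant step size $s<1/L$, Chen, Shi and Yuan~\cite{csy} prove
\begin{equation}\label{known}
\Phi(x_k)-\Phi(x^\star)=O\big(k^{-\frac{2(r+1)}3}\big),\qquad
\min_{0\le i\le k}\|G_s(y_i)\|^2=o\big(k^{-\frac{2r+5}3}\big).
\end{equation}
The first exponent goes back to~\cite{acr,aad20}. Both deteriorate as the friction decreases. However, varying the step size rescales time, and rescaling time changes the friction. It is therefore conceivable that a good schedule of step sizes makes up for the missing damping.

\begin{tcolorbox}
\begin{itemize}
\item How far can the rates~\eqref{known} be improved by the choice of $s_k\in(0,1/L]$?
\end{itemize}
\end{tcolorbox}

\subsubsection{The critical case: $r=-1$}

A distinctive part of~\cite{csy} concerns $r=-1$, where the momentum equals one and there is no friction. The gradient correction still gives the rate $o(1/k)$ for the minimal squared gradient norm. The objective value is only shown to be bounded.

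\begin{tcolorbox}
\begin{itemize}
\item Can step sizes alone give the frictionless method a rate for the objective value? If so, what is the best one?
\end{itemize}
\end{tcolorbox}

\subsection{Overview of contribution}

A \emph{schedule} is a sequence $s=(s_k)_{k\ge0}$ in $(0,1/L]$. No monotonicity or regularity is assumed. Its worst-case errors at the horizon $N$ are
\[
\V_N(s)=\sup\frac{\Phi(x_{N+1})-\Phi(x^\star)}{L\|x_0-x^\star\|^2},\qquad
\G_N(s)=\sup\frac{\min_{0\le k\le N}\|G_{s_k}(y_k)\|^2}{L^2\|x_0-x^\star\|^2}.
\]
The suprema run over all dimensions, all composite problems with a minimizer $x^\star$, and all $x_0\ne x^\star$. The answers depend on one number, $T_N$. Put $m_0=0$, $m_1=1$ and $m_k=m_{k-1}/\beta_k$ for $k\ge2$, so that $m_k\asymp k^{r+1}$, and set
\begin{equation}\label{T}
\Xi_N=\sum_{k=1}^N\frac1{m_k},\qquad
T_N=m_N\Xi_N\asymp
\begin{cases}N,&-1\le r<0,\\ N\log N,&r=0,\\ N^{r+1},&0<r\le2.\end{cases}
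\end{equation}

\paragraph{Schedules for a known horizon}
For $r\in[-1,2]$ and $N\ge2$, Theorems~\ref{thm:value}, \ref{thm:grad} and~\ref{thm:upper} give
\[
\frac{c}{T_N^{2/3}}\le\inf_s\V_N(s)\le\frac{C}{T_N^{2/3}},\qquad
\frac{c}{NT_N^{2/3}\log^9N}\le\inf_s\G_N(s)\le\frac{C}{NT_N^{2/3}},
\]
where $c,C>0$ depend only on $r$. Table~\ref{tab} shows the resulting threshold at $r=0$. Above it, no schedule improves the exponents in~\eqref{known}. Below it, the exponents can be raised to $2/3$ and $5/3$, and no further.

\begin{table}[htb]
\centering
\begin{tabular}{l|cc|cc}
\toprule
&\multicolumn{2}{c|}{Objective value}&\multicolumn{2}{c}{Minimal squared gradient norm}\\
&Constant step~\cite{csy}&\textbf{Best schedule}&Constant step~\cite{csy}&\textbf{Best schedule}\\
\midrule
$r=-1$&$1$&$N^{-2/3}$&$N^{-1}$&$N^{-5/3}$\\
$-1<r<0$&$N^{-2(r+1)/3}$&$N^{-2/3}$&$N^{-(2r+5)/3}$&$N^{-5/3}$\\
$r=0$&$N^{-2/3}$&$(N\log N)^{-2/3}$&$N^{-5/3}$&$N^{-5/3}$\\
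$0<r\le2$&$N^{-2(r+1)/3}$&$N^{-2(r+1)/3}$&$N^{-(2r+5)/3}$&$N^{-(2r+5)/3}$\\
\bottomrule
\end{tabular}
\caption{Rates of FISTA on composite problems with $s_k\le1/L$. The best objective rates are sharp up to constants, and the best gradient rates are sharp up to logarithms.}\label{tab}
\end{table}

\paragraph{Schedules that do not depend on the horizon}
Knowing $N$ is essential. For every fixed schedule, every $r\in[-1,2]$ and all $N\ge2$, we prove
\[
\V_N(s)\ge c'N^{-\frac{2(r+1)}3},\qquad \G_N(s)\ge c'N^{-\frac{2r+5}3}\log^{-9}N,
\]
where $c'>0$ depends only on $r$ and $Ls_1$.

\paragraph{The hard problems}
In all our lower bounds $f=0$ and $g$ is polyhedral. The problem depends on $N$ and on the schedule. Its dimension is at most $N+3$ for $\V_N$ and $(N+1)(N+3)$ for $\G_N$. We do not prove these lower bounds for the subclass $g=0$.

\subsection{Notations}\label{sec:not}

We write $\prox_{sg}(y)=\arg\min_z\{g(z)+\|z-y\|^2/(2s)\}$ and
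\[
G_s(y)=\frac{y-\prox_{sg}(y-s\nabla f(y))}s,\qquad G_k=G_{s_k}(y_k),\qquad v_k=x_{k+1}-x_k .
\]
Thus $v_k=\beta_kv_{k-1}-s_kG_k$ for $k\ge1$. For $0<s\le1/L$ and all $x,y$, the proximal gradient inequality~\cite{lsy,csy} states that
\begin{equation}\label{pg}
\Phi(y-sG_s(y))\le\Phi(x)+\ip{G_s(y)}{y-x}-\Big(s-\frac{Ls^2}2\Big)\|G_s(y)\|^2 .
\end{equation}
In the proofs we replace $(\Phi,s_k)$ by $(\Phi/L,Ls_k)$ and so assume $L=1$. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Related works and organization}

The underdamped objective rate was studied by Attouch, Chbani and Riahi~\cite{acr} and by Apidopoulos, Aujol and Dossal~\cite{aad18,aad20}. It is optimal for the associated differential inclusion, as the example $|x|$ shows~\cite{aad18}. That model lacks the gradient correction~\cite{sdjs}, which gives the algorithm additional damping. For the classical momentum and the step size $1/L$, Du~\cite{du} finds the exact worst case of the minimal gradient norm on smooth problems.

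The best step sizes for gradient descent are now well understood~\cite{ap,mc,jh}, and Ma and Zhang~\cite{mz} give a lower bound for all tunings of the heavy-ball method. For~\eqref{fista}, the only earlier lower bound on the objective error that we know to cover all schedules is the general bound of order $N^{-2}$ for first-order methods~\cite{nesbook}.

Two ingredients below have clear precedents. First, the exchange between time scaling and damping is known~\cite{abcr,abhn}. Our upper bound uses the usual Lyapunov function for variable steps~\cite{guler,bt,sgb}, with its recursion solved for the step sizes instead of the momentum. Second, Bauschke and Tung~\cite{btu}, in the line of Hundal's example~\cite{hundal}, use a cone over the Gaussian curve to show that FISTA need not converge strongly. They keep the iterates on the generating rays by means of the convexity of exponentials, and so do we. The new ingredients are a slope on the cone that reacts to the trajectory, and Lyapunov functions that control this trajectory for all step sizes.

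Section~\ref{sec:cont} explains the exponent $2/3$. Section~\ref{sec:traj} constructs the hard trajectory, and Section~\ref{sec:lower} derives the lower bounds from it. Section~\ref{sec:upper} gives the matching schedule, which Section~\ref{sec:crit} makes explicit for $r=-1$. Section~\ref{sec:end} discusses what remains open.

\section{The continuous perspective}\label{sec:cont}

This section is motivation only, and no proof depends on it. With $t$ counting iterations, a simple model of~\eqref{fista} is
\[
\ddot X+\frac{r+1}t\dot X+s(t)\nabla\Phi(X)=0 .
\]
Take $\Phi(x)=\lambda\|x\|$ in the plane, and let $b$ be the tangential speed. The force is central, so the weighted angular momentum $t^{r+1}\Phi(X)\,b$ is conserved for every function $s$. To travel a unit distance by the time $N$, the momentum $t^{r+1}\|\dot X\|$ must reach the order $1/\Xi_N$. This suggests $\Phi b\gtrsim1/T_N$ at the horizon. A wall in the way of the last step turns the speed $b$ into an error of order $b^2$, and $\max\{\Phi,b^2\}\ge(\Phi b)^{2/3}$.

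This example fails for the algorithm. The method starts at rest, with no angular momentum. Moreover, the gradient correction multiplies the angular momentum by $1-s_k\lambda/\|y_k\|$ at each step. We remove both obstacles by letting $\lambda$ decrease with the polar angle, which creates a torque and keeps $\lambda/\|x\|$ small. The resulting spiral is not a convex function on the plane, so we move it to a cone in a space of higher dimension.

\section{A hard trajectory for every schedule}\label{sec:traj}

Fix a schedule in $(0,1]$. About the momentum we use only that $\beta_1=0$ and $\beta_k\in[1/4,1]$ for $k\ge2$. Let $\kappa=1/100$, let $M$ be a large absolute constant, and let $\eps$ be a small one. Up to Theorem~\ref{thm:traj}, all other constants, including those in $O(\cdot)$, are absolute and independent of $M$ and $\eps$.

\paragraph{The cone}
The Gaussian curve $\Gamma(\sigma)=e^{-\sigma^2/2}(\sigma^n/\sqrt{n!})_{n\ge0}$ in $\ell^2$ and its derivative $\dot\Gamma$ satisfy
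\begin{equation}\label{gauss}
\ip{\Gamma(\sigma)}{\Gamma(\sigma+h)}=e^{-h^2/2},\qquad
\ip{\dot\Gamma(\sigma)}{\Gamma(\sigma+h)}=he^{-h^2/2},\qquad \|\dot\Gamma(\sigma)\|=1 .
\end{equation}
We construct points $x_k=\rho_kw_k$ with $w_k=\Gamma(\sigma_k)$, starting from $\rho_1=1$ and $\sigma_1=0$, with $h_k=\sigma_{k+1}-\sigma_k>0$. The angle $\psi_k$ between $w_k$ and $w_{k+1}$ obeys $\cos\psi_k=e^{-h_k^2/2}$. Hence $\psi_k\le h_k=\psi_k(1+O(\psi_k^2))$ for small $\psi_k$.

We call the segment $[x_k,x_{k+1}]$ the $k$th \emph{chord}. In the plane spanned by its endpoints we use polar coordinates, and a prime denotes the derivative in the polar angle. At a point of the chord, let $\rho$ be the distance to the origin, and let $a$ and $b>0$ be the radial and tangential components of $v_k$. Write $q=a/b=\cot\phi$ with $\phi\in(0,\pi)$. Since the chord is straight,
\begin{equation}\label{flight}
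(\log\rho)'=q,\qquad \phi'=-1,\qquad q'=1+q^2,\qquad(\rho b)'=0 .
\end{equation}

\paragraph{The slope}
Along the chords we define a continuous function $\lambda$, equal to $\lambda_1=(\eps/M)^2$ at $x_1$, by
\begin{equation}\label{slope}
(\log\lambda)'=-\delta,\qquad\delta=\eta+\frac{\eta^3}4,\qquad
\frac1\eta=1+\kappa\log\frac{\lambda_1\rho}{\lambda}.
\end{equation}
Then $\eta'=-\kappa\eta^2(\delta+q)$. A subscript $k$ denotes the value at $x_k$. The objective value at $x_k$ will be $F_k=\lambda_k\rho_k$.

\paragraph{The recursion}
Let $(a_k,b_k)$ be the components of the outgoing velocity $v_k$ at $x_k$, and let $(a_k^-,b_k^-)$ be those of the incoming velocity $v_{k-1}$. Thus $b_k=\rho_{k+1}\sin\psi_k$ and $b_k^-=\rho_{k-1}\sin\psi_{k-1}$. The two tangential unit vectors at $x_k$ are $(w_{k+1}-w_k\cos\psi_k)/\sin\psi_k$ and $(w_k\cos\psi_{k-1}-w_{k-1})/\sin\psi_{k-1}$. By~\eqref{gauss}, their inner product is
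\begin{equation}\label{omega}
\omega_k=\frac{1-e^{-h_{k-1}h_k}}{\sqrt{(e^{h_{k-1}^2}-1)(e^{h_k^2}-1)}}\in\Big[e^{-(h_{k-1}+h_k)^2/2},\,1\Big],
\end{equation}
where the lower bound uses $1-e^{-z}\ge ze^{-z}$ and $e^z-1\le ze^z$. For $k=1$ we set $a_1^-=b_1^-=0$ and $\omega_1=1$. We require
\begin{equation}\label{rec}
a_k=\beta_ka_k^--s_k\lambda_k,\qquad b_k=\beta_k\omega_kb_k^-+s_k\lambda_kd_k,\qquad
d_k:=\frac{\cos\psi_k-\lambda_{k+1}/\lambda_k}{\sin\psi_k}.
\end{equation}
These equations say that $G_k:=(\beta_kv_{k-1}-v_k)/s_k$ has the components $\lambda_k(1,-d_k)$ at $x_k$ in the plane of the $k$th chord. Equivalently,
\begin{equation}\label{touch}
\ip{G_k}{w_k}=\lambda_k,\qquad\ip{G_k}{w_{k+1}}=\lambda_{k+1}.
\end{equation}

\paragraph{The Lyapunov functions}
Let $\chi(q)=q$ for $q\le4$ and $\chi(q)=8-16/q$ for $q\ge4$. On the $k$th chord define
\[
\E=m_k\lambda\rho b\,e^{-\eta/\kappa}\big(1+\eta\chi(q)\big),\qquad
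\U=\frac{\|v_k\|}{\sqrt{\lambda\rho}}\,\eta^5\Big(1+\tan\frac\phi2\Big)^4 .
\]
The first is a corrected angular momentum, and the second limits the speed. We write $\E_k^-,\U_k^-$ for their incoming values at $x_k$ and $\E_k^+,\U_k^+$ for the outgoing ones, with $\E_1^-=\U_1^-=0$. Put
\[
S_k=\sum_{j=1}^km_js_j\lambda_jF_j\eta_j^3,\qquad c_0=\frac{e^{-1/\kappa}}8 .
\]
We construct the chords by induction, maintaining
\begin{equation}\label{ind}
\eta_k\le1,\qquad\E_k^-\ge c_0S_{k-1},\qquad\U_k^-\le M .
\end{equation}
This holds for $k=1$. The passage from $k$ to $k+1$ takes three steps.

\begin{itemize}
\item[\textbf{(I)}] \emph{The next chord.} The number $a_k$ is explicit in~\eqref{rec}. Regard $b_k\in(0,\beta_kb_k^-+2s_k\lambda_k]$ as the unknown. Each value determines a planar chord, and hence $\rho_{k+1}$, $\psi_k$ and $h_k$. Since $1/\eta-1\ge-\log\eta$, we have $\lambda_k/\rho_k\le\lambda_1\eta_k^{100}$. With $\U_k^-\le M$, every such chord satisfies
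\begin{equation}\label{small}
u_k:=\frac{\|v_k\|}{\rho_k}\le M\eta_k^{-5}\sqrt{\frac{\lambda_k}{\rho_k}}+\frac{3\lambda_k}{\rho_k}\le2\eps\eta_k^3 .
\end{equation}
Therefore $\psi_k=O(u_k)$, equation~\eqref{slope} is solvable on the chord, and $\rho,b,\lambda,\eta,\delta$ vary there by factors $1+O(u_k)$. In particular $\eta\le1.1$ and $\delta\le1.5$. It also follows that $\lambda_{k+1}/\lambda_k=1-\delta_k\psi_k+O(u_k\psi_k)$, so $d_k=\delta_k+O(u_k)$. For small $\eps$,
\begin{equation}\label{d}
\eta_k+\tfrac18\eta_k^3\le d_k\le\tfrac32\eta_k .
\end{equation}
The right side of the equation for $b_k$ is thus a continuous function of $b_k$ with values in $[s_k\lambda_k\eta_k,\ \beta_kb_k^-+2s_k\lambda_k]$. We take $b_k$ to be a fixed point.

For $k\ge2$ we have $\beta_k\omega_k\ge1/8$, so $b_k\ge b_k^-/8$ and $\psi_{k-1}=O(\psi_k)$. By~\eqref{omega}, for every $k\ge1$ the recursion takes the form
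\begin{equation}\label{kick}
(a_k,b_k)=\beta_k(a_k^-,b_k^-)-(0,e_k)+s_k\lambda_k(-1,d_k),\qquad0\le e_k=O(\psi_k^2b_k).
\end{equation}

\item[\textbf{(II)}] \emph{The angular momentum.} By~\eqref{flight} and~\eqref{slope}, $\E'=m_k\lambda\rho b\,e^{-\eta/\kappa}B$ on the chord, where
\[
B=\big(\eta^2(\delta+q)-\delta\big)(1+\eta\chi)+\eta(1+q^2)\frac{d\chi}{dq}-\kappa\eta^2(\delta+q)\chi .
\]
For $q\le4$, expanding and using $\eta\le1.1$ gives
\begin{align*}
B&=\big(\tfrac34\eta^3+\tfrac14\eta^5\big)+\big(\tfrac34\eta^4+\tfrac14\eta^6-\kappa\eta^2\delta\big)q+\big(\eta+\eta^3-\kappa\eta^2\big)q^2\\
&\ge\eta\big(0.75\,\eta^2-1.3\,\eta|q|+0.98\,q^2\big)\ge\eta^3/4 .
\end{align*}
For $q\ge4$ we have $\chi\le8$, so the terms containing $\delta+q$ have a nonnegative sum. Then $B\ge16\eta-\delta(1+8\eta)\ge3\eta\ge\eta^3/4$. Hence
\begin{equation}\label{gain}
\E_{k+1}^--\E_k^+\ge c\,m_kF_kb_k\eta_k^3\psi_k .
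\end{equation}

At the vertex $x_k$, consider $W(a,b)=b+\eta_kb\chi(a/b)$ on $b>0$, with $W(0,0)=0$. It is positively homogeneous, and $0\le\partial_aW\le\eta_k$ and $1\le\partial_bW\le9$. Using~\eqref{d}, \eqref{kick} and $m_k\beta_k=m_{k-1}$, we obtain
\[
\E_k^+-\E_k^-\ge m_kF_ke^{-\eta_k/\kappa}\big(\tfrac18s_k\lambda_k\eta_k^3-9e_k\big).
\]
By~\eqref{small}, $e_k=O(\eps b_k\eta_k^3\psi_k)$. For small $\eps$ the gain~\eqref{gain} exceeds this loss, and so $\E_{k+1}^-\ge c_0S_k>0$.

Positivity means that $q>-1/\eta_{k+1}$ at the end of the chord, that is, $\pi-\phi>\arctan\eta_{k+1}$ there. Since $\phi$ varies by $\psi_k=O(\eps\eta_k^3)$,
\begin{equation}\label{angle}
\phi\le\pi-\eta_k/2\quad\text{and}\quad q\ge-2/\eta_k\quad\text{on the whole chord.}
\end{equation}
Suppose $\eta_{k+1}>1$. The same argument then gives $q>-5/4$ on the chord. Thus $\eta'<0$ wherever $\eta\ge1$, which contradicts $\eta_k\le1<\eta_{k+1}$. Therefore $\eta_{k+1}\le1$.

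\item[\textbf{(III)}] \emph{The speed.} With $\zeta=\tan(\phi/2)$, on the chord we have
\[
(\log\U)'=\frac{\delta-q}2-5\kappa\eta(\delta+q)-\frac{4\zeta}{1+\zeta}\sqrt{1+q^2}.
\]
If $q\ge0$, then $\zeta\le1$ and $\zeta\sqrt{1+q^2}=1/(1+\cos\phi)\ge1/2$, so the right side is at most $-q/2-1/4$. If $q\le0$, then $\zeta\ge1$, and it is at most $0.75+0.56|q|-2\sqrt{1+q^2}$. In both cases $(\log\U)'\le-\frac14\sqrt{1+q^2}$. The derivative of arc length is $\rho\sqrt{1+q^2}$, so
\begin{equation}\label{decay}
\U_{k+1}^-\le e^{-u_k/8}\,\U_k^+ .
\end{equation}

Suppose first that $\|v_k\|^2\le MF_k/\eta_k^2$, as is the case for $k=1$. By~\eqref{angle}, $\zeta\le4/\eta_k$, and hence $\U_k^+\le5^4\sqrt M\le M$ for large $M$.

Otherwise $\lambda_k/\|v_k\|\le\eta_k^2u_k/M$. By~\eqref{small} and~\eqref{kick}, the vectors $(a_k,b_k)$ and $\beta_k(a_k^-,b_k^-)$ then differ by $\xi\|v_k\|$ with $\xi=O\big((M^{-1}+\eps)\eta_k^2u_k\big)$. So at the vertex the logarithm of the speed increases by at most $O(\xi)$, and $\phi$ changes by $O(\xi)$. Both values of $\phi$ are at most $\pi-\eta_k/2$, by $\E_k^->0$ and~\eqref{angle}. In this range $\log(1+\tan(\phi/2))$ has derivative $O(1/\eta_k)$. Hence
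\[
\log\U_k^+-\log\U_k^-\le C(M^{-1}+\eps)u_k\le u_k/8
\]
for large $M$ and small $\eps$. In either case~\eqref{decay} gives $\U_{k+1}^-\le M$.
\end{itemize}

This closes the induction~\eqref{ind}. From now on $M$ and $\eps$ are fixed and absorbed into the constants. It remains to produce the objective.

\begin{theorem}\label{thm:traj}
For every $N\ge1$ there are a polyhedral convex function $g\ge0$ with $g(0)=0$ and a point $x_0$ with $\|x_0\|\le2$ such that~\eqref{fista} with $f=0$ generates $x_1,\dots,x_{N+1}$, and $g(x_k)=F_k$ at these points. Moreover $\|G_0\|\ge\lambda_1$, and for $1\le k\le N$,
\begin{equation}\label{key}
m_kF_kb_k\ge cS_k,\qquad\|v_k\|^2\le CF_k\eta_k^{-10},\qquad\|G_k\|\ge\lambda_k,\qquad F_{k+1}\ge F_k/2,
\end{equation}
with absolute constants $c,C$.
\end{theorem}

\begin{proof}
The inequalities~\eqref{key} follow from~\eqref{ind} at $k+1$, from~\eqref{touch}, and from the small variation along a chord. Define
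\[
G_0=\lambda_1\big(\Gamma(0)-2\dot\Gamma(0)\big),\qquad x_0=x_1+s_0G_0,\qquad
g(x)=\max\{0,\ip{G_0}x,\dots,\ip{G_N}x\}.
\]
Then $\|G_0\|=\sqrt5\lambda_1\le1$. We claim that
\begin{equation}\label{interp}
\ip{G_j}{w_k}\le\lambda_k\qquad(0\le j\le N,\ 1\le k\le N+1).
\end{equation}
Equality holds for $k=j+1$. So the claim gives $g(x_k)=F_k$ and $G_j\in\partial g(x_{j+1})$. Since $y_j-x_{j+1}=s_jG_j$, this means $x_{j+1}=\prox_{s_jg}(y_j)$, as required.

For $j=0$, we have $\ip{G_0}{w_k}=\lambda_1(1-2\sigma_k)e^{-\sigma_k^2/2}\le\lambda_1e^{-2\sigma_k}\le\lambda_k$, because $\delta\le2$ and $\psi_i\le h_i$.

For $j\ge1$, we first show that the points $(\sigma_k,\log\lambda_k+\sigma_k^2/2)$ lie on a convex graph. Let $\bar\delta_k$ be the average of $\delta$ over the $k$th chord with respect to the angle. The slope between the $k$th point and the next is
\[
\frac{\sigma_k+\sigma_{k+1}}2-\bar\delta_k\frac{\psi_k}{h_k}.
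\]
By~\eqref{angle}, $\delta'=-\kappa(1+\frac34\eta^2)\eta^2(\delta+q)\le1/10$, so $\bar\delta_k-\bar\delta_{k-1}\le(h_{k-1}+h_k)/10$. Since $\psi_k/h_k=1+O(h_k^2)$, consecutive slopes increase by at least $(\frac12-\frac1{10}-O(\eps))(h_{k-1}+h_k)>0$.

Next, $s_jG_j=(1+\beta_j)x_j-\beta_jx_{j-1}-x_{j+1}$ and~\eqref{gauss} give
\[
H(\sigma):=e^{\sigma^2/2}\ip{G_j}{\Gamma(\sigma)}=e^{\sigma_j\sigma}\big(A_0-A_1e^{-h_{j-1}\sigma}-A_2e^{h_j\sigma}\big)
\]
with $A_0,A_1,A_2\ge0$; the term with $A_1$ is absent for $j=1$. The bracket is concave. Hence $\{H>0\}$ is an interval on which $\log H$ is concave. By~\eqref{touch}, the graph of $\log H$ passes through the points with indices $j$ and $j+1$. Outside $(\sigma_j,\sigma_{j+1})$ it lies below the line through these two points, while all the other points lie above that line. This proves~\eqref{interp} when $H(\sigma_k)>0$, and otherwise~\eqref{interp} is trivial.
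\end{proof}

\section{Lower bounds for all step sizes}\label{sec:lower}

We add two observations to Theorem~\ref{thm:traj}.

\begin{itemize}
\item[\textbf{(I)}] \emph{The start.} For each of the two numbers $T=T_N$ and $T=m_N/s_1$, there is an index $1\le K\le N+1$ such that, with an absolute $c$,
\begin{equation}\label{launch}
F_k,\lambda_k,\eta_k\ge c\ \text{ for }k\le K,\qquad\text{and}\qquad S_K\ge c\,m_N/T\ \text{ if }K\le N .
\end{equation}
For $T=m_N/s_1$ take $K=1$, since $S_1=s_1\lambda_1^2$. For $T=T_N$, let $K$ be the first $k\le N$ with $\sum_{j=1}^k\|v_j\|\ge1/4$, and let $K=N+1$ if there is none. Up to $x_K$ we have $3/4\le\rho\le5/4$, and the total angle is at most $1/3$. This gives the first part of~\eqref{launch}. By~\eqref{rec} and~\eqref{d},
\begin{equation}\label{mom}
m_k\|v_k\|\le m_{k-1}\|v_{k-1}\|+2m_ks_k\lambda_k .
\end{equation}
If $K\le N$, it follows that $m_k\|v_k\|\le CS_K$ for $k\le K$. Dividing by $m_k$ and summing gives $1/4\le CS_K\Xi_N$, which is the second part.

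\item[\textbf{(II)}] \emph{The walls.} For $1\le k\le N$ put $n_k=\dot\Gamma(\sigma_k)$. By~\eqref{gauss},
\begin{equation}\label{wall}
\ip{n_k}{x_j}\le0\quad(1\le j\le k),\qquad\ip{n_k}{x_{k+1}}=\rho_{k+1}h_k\cos\psi_k\ge b_k/2 .
\end{equation}
For $\mu>0$ let $g_{k,\mu}=g+\mu\max\{0,\ip{n_k}\cdot\}$. The origin is still a minimizer. The added term has the subgradient $0$ at $x_1,\dots,x_k$, so these iterates do not change. We denote the next iterate by $\tilde x_{k+1}$. The whole problem lives in the span of $w_1,\dots,w_{N+1},\dot\Gamma(0),n_k$.
\end{itemize}

\begin{theorem}\label{thm:value}
There is an absolute constant $c>0$ such that, for all $r\in[-1,2]$, all $N\ge1$ and all schedules in $(0,1/L]$,
\[
\V_N(s)\ge c\max\Big\{T_N^{-2/3},\ (Ls_1/m_N)^{2/3}\Big\}.
\]
\end{theorem}

\begin{proof}
Let $T\ge1$ and $K$ be as in~\eqref{launch}. If $K=N+1$, then $g(x_{N+1})\ge c\ge cT^{-2/3}$. Otherwise~\eqref{key} gives $F_{N+1}b_N\ge c/T$. Use the wall with $k=N$ and $\mu=b_N/4$. The optimality condition shows that $\tilde x_{N+1}=\prox_{s_Ng}(y_N-s_N\mu t\,n_N)$ for some $t\in[0,1]$. The proximal map is nonexpansive, so $\|\tilde x_{N+1}-x_{N+1}\|\le b_N/4$. By~\eqref{wall}, $g_{N,\mu}(\tilde x_{N+1})\ge b_N^2/16$. One of the objectives $g$ and $g_{N,\mu}$ therefore has a final error of at least
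\[
\max\{F_{N+1},\,b_N^2/16\}\ge(F_{N+1}b_N/4)^{2/3}\ge cT^{-2/3}.
\]
Since $\|x_0\|\le2$, the theorem follows.
\end{proof}

\begin{remark}
The point $x_{k+1}$ is built from $s_0,\dots,s_k$ alone, and the last wall changes none of $x_0,\dots,x_N$. After a translation that makes $x_0=0$, the bound $cT_N^{-2/3}$ thus also holds, in $\ell^2$, for every deterministic rule that selects $s_k\in(0,1/L]$ from $x_0,\dots,x_k$.
\end{remark}

For the gradient norm we use one wall for each iteration.

\begin{theorem}\label{thm:grad}
For all $r\in[-1,2]$, all $N\ge2$ and all schedules in $(0,1/L]$,
\[
\G_N(s)\ge\frac{c}{NT_N^{2/3}\log^9N}\qquad\text{and}\qquad\G_N(s)\ge\frac{c'}{Nm_N^{2/3}\log^9N},
\]
where $c>0$ depends only on $r$, and $c'>0$ only on $r$ and $Ls_1$.
\end{theorem}

\begin{proof}
Let $T$ and $K$ be as in~\eqref{launch}. The constants may now depend on $r$, and also on $s_1$ if $T=m_N/s_1$. In both cases $1\le T\le CN^3$.

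For each $0\le k\le N$ we first find an objective $g^{(k)}$ whose $k$th proximal gradient has norm at least some $\gamma_k$. For $k\le K$, the function $g$ works with $\gamma_k=c$. For $k>K$, comparing with the origin in the definition of the proximal map gives $\mu\ip{n_k}{\tilde x_{k+1}}\le\|y_k\|^2/(2s_k)$. For large $\mu$, \eqref{wall} then yields $\|\tilde x_{k+1}-x_{k+1}\|\ge b_k/4$. Hence one of $g$ and $g_{k,\mu}$ works with $\gamma_k=b_k/(8s_k)$.

Run the method on the separable objective $\sum_{k=0}^N\gamma_k^{-2}g^{(k)}(\gamma_kz^{(k)})$ from $z^{(k)}=x_0/\gamma_k$. Its $k$th block follows the iterates for $g^{(k)}$ divided by $\gamma_k$. So each of the $N+1$ proximal gradients has norm at least one, and
\begin{equation}\label{cost}
\frac1{\G_N(s)}\le4\sum_{k=0}^N\gamma_k^{-2}\le CN+C\sum_{K<k\le N}\frac{s_k}{b_k^2}.
\end{equation}

It remains to bound the last sum, and we may assume $K<N$. Let $\Lambda=\max_{1\le k\le N}1/\eta_k$. By~\eqref{mom}, $\|v_k\|\le2N$ and $\rho_k\le CN^2$. For $k>K$, \eqref{key} then gives $\lambda_k\ge cS_K/(m_N\rho_kb_k)\ge c/(TN^3)$. Hence $\Lambda\le C\log N$ by~\eqref{slope} and~\eqref{launch}.

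We need a better bound on $\rho_k$. The product $\lambda\rho b$ decreases along each chord. So~\eqref{rec} and~\eqref{d} give
\[
m_kF_kb_k\le\tfrac32\sum_{j=1}^km_js_j\lambda_jF_j\eta_j\le\tfrac32\Lambda^2S_k .
\]
If $a_k\le\frac32b_k$, then~\eqref{angle} gives $\|v_k\|\le Cb_k/\eta_k$. With~\eqref{key} we obtain
\begin{equation}\label{cube}
(m_k\|v_k\|)^3\le C\Lambda^{11}m_k^3F_kb_k\le C\Lambda^{13}m_k^2S_k .
\end{equation}
If $a_k>\frac32b_k$, then $-a_k+d_kb_k\le0$. Taking the inner product of~\eqref{rec} with $(a_k,b_k)$ shows that $m_k\|v_k\|\le m_{k-1}\|v_{k-1}\|$. The last expression in~\eqref{cube} increases with $k$, so by induction it bounds $(m_k\|v_k\|)^3$ for all $k\le N$. Consequently
\[
\rho_k\le1+C\Lambda^{13/3}S_k^{1/3}\sum_{j=1}^Nm_j^{-1/3}.
\]

Finally, by~\eqref{key} and the definition of $S_k$,
\[
\frac{s_k}{b_k^2}\le C\frac{s_km_k^2F_k^2}{S_k^2}\le C\Lambda^3m_N\rho_k\frac{S_k-S_{k-1}}{S_k^2}.
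\]
We insert the bound on $\rho_k$ and compare the sums with $\int_{S_K}^\infty S^{-2}dS$ and $\int_{S_K}^\infty S^{-5/3}dS$. Since $m_N/S_K\le CT$,
\[
\sum_{K<k\le N}\frac{s_k}{b_k^2}\le C\Lambda^3T+C\Lambda^{22/3}T^{2/3}\sum_{j=1}^N\Big(\frac{m_N}{m_j}\Big)^{1/3}\le CNT^{2/3}\log^9N .
\]
The last step uses $(m_N/m_j)^{1/3}\le CN/j$ and $T\le CNT^{2/3}$. Together with~\eqref{cost}, this proves both bounds.
\end{proof}

\section{A matching schedule}\label{sec:upper}

Fix $n\ge1$ and $\theta\in(0,1]$, and write $R=\|x_0-x^\star\|$. We count down to the iteration $n$ with the numbers
\[
\tau_k=\frac{T_n^{1/3}}{m_n}+\sum_{j=k+1}^n\frac1{m_j}\qquad(0\le k\le n),
\]
and choose
\begin{equation}\label{sched}
s_0=\frac1L,\qquad s_k=\frac{\theta\,\Xi_n}{Lm_k^2\tau_{k-1}^2\tau_k}\quad(1\le k\le n),\qquad s_k=\frac1{2L}\quad(k>n).
\end{equation}

\begin{itemize}
\item[\textbf{(I)}] \emph{The step sizes are admissible.} They are at most $1/L$ provided that
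\begin{equation}\label{adm}
m_k^2\tau_k^3\ge\theta\,\Xi_n\qquad(1\le k\le n).
\end{equation}
This holds with some $\theta$ depending only on $r$. For $k\ge n/2$, the left side is at least $(m_k/m_n)^2\Xi_n\ge c\,\Xi_n$. For $k<n/2$, it is at least $cn^{-3r}$, $ck^2\log^3(n/k)$ or $ck^{2-r}$, according as $r<0$, $r=0$ or $r>0$. In these cases $\Xi_n$ has order $n^{-r}$, $\log n$ and $1$. For $r=0$, the comparison follows by treating $k\le\sqrt n$ and $k>\sqrt n$ separately.

\item[\textbf{(II)}] \emph{The Lyapunov function.} Let $L=1$. For $1\le k\le n$ put $t_k=m_k\tau_{k-1}=1+m_k\tau_k$. Then $t_{k+1}\beta_{k+1}=t_k-1$ for $k<n$. Hence the points $z_1=x_1$ and $z_{k+1}=x_k+t_kv_k$ satisfy $z_k=x_k+t_k(y_k-x_k)$ and $z_{k+1}=z_k-s_kt_kG_k$. Write $\Delta_k=\Phi(x_k)-\Phi(x^\star)$. Inequality~\eqref{pg} at $y=y_k$ and $x=(1-1/t_k)x_k+x^\star/t_k$, together with convexity, gives
\[
s_kt_k^2\Delta_{k+1}+\tfrac12\|z_{k+1}-x^\star\|^2\le s_kt_k(t_k-1)\Delta_k+\tfrac12\|z_k-x^\star\|^2 .
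\]
By~\eqref{sched}, $s_kt_k^2=\theta\Xi_n/\tau_k$ and $s_kt_k(t_k-1)=\theta\Xi_n/\tau_{k-1}$. Therefore
\[
\mathcal L(k)=\frac{\theta\,\Xi_n}{\tau_k}\Delta_{k+1}+\frac12\|z_{k+1}-x^\star\|^2
\]
is nonincreasing for $0\le k\le n$.
\end{itemize}

\begin{theorem}\label{thm:upper}
Let $r\in[-1,2]$ and let $\theta\in(0,1]$ satisfy~\eqref{adm}. On every composite problem with a minimizer $x^\star$, the schedule~\eqref{sched} gives, for all $N>n$,
\[
\Phi(x_{n+1})-\Phi(x^\star)\le\frac{LR^2}{2\theta T_n^{2/3}},\qquad
\min_{n<k\le N}\|G_k\|^2\le\frac{36L^2R^2}{\theta(N-n)T_n^{2/3}} .
\]
Taking $n=N$ in the first bound and $n=\lfloor N/2\rfloor$ in the second shows that, for $N\ge2$, $\inf_s\V_N(s)\le CT_N^{-2/3}$ and $\inf_s\G_N(s)\le CN^{-1}T_N^{-2/3}$, with $C$ depending only on $r$.
\end{theorem}

\begin{proof}
For the first step, \eqref{pg} with $x=x^\star$ gives $\Delta_1+\frac12\|x_1-x^\star\|^2\le R^2/2$. Since $\tau_0\ge\Xi_n$, we have $\mathcal L(k)\le\mathcal L(0)\le R^2/2$. The first bound follows from $\Xi_n/\tau_n=T_n^{2/3}$.

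The points $z_1,\dots,z_{n+1}$ lie in the ball of radius $R$ about $x^\star$. So do $x_1,\dots,x_n$, because $x_{k+1}$ is a convex combination of $x_k$ and $z_{k+1}$. Thus $\|v_n\|\le2R/t_n\le2R\,T_n^{-1/3}$. For $k>n$ we use the energy of~\cite[Section~5]{csy}. Inequality~\eqref{pg} with $x=x_k$, together with $v_k=\beta_kv_{k-1}-G_k/2$ and $\beta_k\le1$, gives
\[
\Delta_{k+1}+\|v_k\|^2\le\Delta_k+\|v_{k-1}\|^2-\tfrac18\|G_k\|^2 .
\]
Summing yields $\sum_{k>n}\|G_k\|^2\le8\big(\frac1{2\theta}+4\big)R^2T_n^{-2/3}$, which proves the second bound.
\end{proof}

\section{The critical case}\label{sec:crit}

For $r=-1$ we have $m_k=1$ for $k\ge1$ and $T_n=\Xi_n=n$. Condition~\eqref{adm} holds with $\theta=1$. The previous results specialize as follows.

\begin{theorem}
Let $r=-1$ and $n\ge1$. Take $s_0=1/L$,
\[
s_k=\frac{n}{L\,(n^{1/3}+n-k+1)^2\,(n^{1/3}+n-k)}\qquad(1\le k\le n),
\]
and $s_k=1/(2L)$ afterwards. Then FISTA, and in particular \texttt{NAG}, satisfies
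\[
\Phi(x_{n+1})-\Phi(x^\star)\le\frac{L\|x_0-x^\star\|^2}{2n^{2/3}},\qquad
\min_{n<k\le2n}\|G_k\|^2\le\frac{36L^2\|x_0-x^\star\|^2}{n^{5/3}} .
\]
On composite problems of unrestricted dimension, no schedule in $(0,1/L]$ improves either exponent. For every schedule that does not depend on the horizon, $\inf_N\V_N(s)\ge c(Ls_1)^{2/3}>0$.
\end{theorem}

After the first step, this schedule is a warm-up. It starts near $1/(Ln^2)$ and reaches the order $1/L$ only about $n^{1/3}$ iterations before its end.

\section{Conclusion and discussion}\label{sec:end}

On composite problems, step sizes in $(0,1/L]$ can compensate for weak friction only up to the exponents of the case $r=0$, and only when the horizon is known. For $r\ge0$, the exponents of~\cite{csy} cannot be improved by any such schedule. The obstruction is an angular momentum that no choice of step sizes can remove.

Some gaps remain. We have not tried to optimize the factor $\log^9N$ in the gradient bound. Since $f=0$ in our examples, the lower bounds persist under any fixed cap $s_k\le\bar s/L$, with constants depending on $\bar s$, but unbounded step sizes are not covered. The main open case is the smooth one. When $s_k$ is much smaller than its neighbors, our construction needs a very large subgradient to stay on the cone, which a Lipschitz gradient may be unable to supply.

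\begin{tcolorbox}
Does the lower bound $\V_N(s)\ge cT_N^{-2/3}$ hold for all schedules in $(0,1/L]$ when the problems are restricted to $g=0$?
\end{tcolorbox}

\end{document}
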